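\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\newcommand{\W}{\ensuremath{\mathcal{W}}}
\newcommand{\B}{\ensuremath{\mathcal{B}}}
\newcommand{\cost}{\operatorname{cost}}
\title{Six conflicts make Nash stability hard in symmetric hedonic games
depending on the worst player}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a \W-hedonic game, each player judges a coalition by its worst member.
Aziz, Harrenstein and Pyrga showed that Nash stability in these games is
trivial without unacceptable players and NP-complete in general. They asked
for restrictions on the preferences that guarantee stability or make it
tractable. We study symmetric preferences: two players either like each other
or are in \emph{conflict} (mutually unacceptable), and liked players are ranked
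by a common distance. A Nash stable partition then always exists. We prove
that, for every fixed conflict graph $H$, finding one takes polynomial time if
$H$ is $3$-colourable and is PLS-complete otherwise, even for strict
preferences. In particular, five conflicts are easy and six are hard. The same
threshold governs individual preference stable $k$-clustering under the maximum
distance, which we show to be solvable in polynomial time for $k\le 3$ and
PLS-complete for every fixed $k\ge 4$.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
 & conflict graph $H$ & NS & IS\\
\midrule
\B & arbitrary & in P (Prop.~\ref{prop:easy}) & in P (Prop.~\ref{prop:easy})\\
B  & arbitrary & in P (Prop.~\ref{prop:easy}) & in P (Prop.~\ref{prop:easy})\\
\midrule
\W & no edges & in P \cite{AHP} & in P \cite{AHP}\\
\W & given with a $3$-colouring & in P (Th.~\ref{th:ns-easy})
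   & in P (Prop.~\ref{prop:easy})\\
\W & fixed, $\chi(H)\le 3$ & in P (Th.~\ref{th:main})
   & in P (Prop.~\ref{prop:easy})\\
\W & fixed, $\chi(H)\ge 4$ & PLS-complete (Th.~\ref{th:main})
   & in P (Prop.~\ref{prop:easy})\\
\bottomrule
\end{tabular}
\medskip
\caption{Complexity of computing a Nash stable (NS) or individually stable (IS)
partition under symmetric preferences. Such a partition exists in every case.
The algorithms allow ties, and the hardness result holds for strict
preferences.}
\label{tab:results}
\end{table}

Agents who divide into teams often care only about the company they end up in.
\emph{Hedonic games} model this situation, and a basic requirement on their
outcomes is \emph{Nash stability}: no player should want to move to another
coalition~\cite{BJ}. A simple way to describe such a game is to let each player
rank the others and judge a coalition by its worst member (\W-hedonic games) or
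by its best member (\B- and B-hedonic games).

Aziz, Harrenstein and Pyrga~\cite{AHP} found two extremes for \W- and B-hedonic
games. If no player finds another unacceptable, the grand coalition is Nash
stable. In general, it is NP-complete to decide whether a Nash stable partition
exists. They proposed looking for restrictions under which stability is
guaranteed or tractable, and one of their suggestions was that players prefer
those who are close to them in a common ordering.

We study closeness with respect to an arbitrary symmetric distance. Some pairs
of players are in \emph{conflict} and find each other unacceptable. All other
pairs like each other, the more so the closer they are. A known potential
argument shows that a Nash stable partition always exists, so the NP-hard
existence question disappears. It remains to ask whether such a partition can
be found. There is reason for hope: the model is purely ordinal, and each
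player has at most $n$ levels of satisfaction with acceptable coalitions. We
determine how far the tractable case without unacceptability extends.

\paragraph{Contributions}
Our main result is a dichotomy for symmetric \W-hedonic games. Fix the graph
$H$ formed by the conflicts, and allow any number of further players who are in
no conflict. If $H$ is $3$-colourable, a Nash stable partition can be computed
in polynomial time. For \emph{every} other $H$ the problem is PLS-complete,
even for strict preferences. Thus symmetric games with at most five conflicts
are easy, while four players who reject one another make the problem as hard as
any local search problem.

This separates two models that look alike in the Nash stability results
of~\cite{AHP}. In B-hedonic games, too, a single unacceptable player spoils a
coalition, but symmetric B-hedonic games are easy for every conflict graph.
Table~\ref{tab:results} gives an overview.

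Behind the dichotomy is a result about a fixed number $k$ of groups. A
clustering of a metric space is \emph{max-IP stable} if each point lies in a
cluster whose farthest member is as close to it as possible. Mosenzon and
Vakilian~\cite{MV} proved that such a $k$-clustering always exists, by a local
search with no polynomial bound on its running time. We give an $O(n^4)$
algorithm for $k\le 3$ and prove PLS-completeness for every fixed $k\ge 4$. The
same threshold holds for local \textsc{Max-$k$-Cut} with lexicographic weights
and single-vertex moves.

\section{Related work}

Preferences based on the best or worst player are due to Cechl\'arov\'a and
Romero-Medina~\cite{CR}. Their individual-based stability was studied
in~\cite{AHP}. Peters and Elkind~\cite{PE} strengthened the hardness results of
that paper. They showed that the existence of Nash stable and of individually
stable partitions is NP-complete for strict \W-preferences, even if
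acceptability is mutual and each player accepts at most three others. These
reductions rely on games without stable partitions and so do not apply to
symmetric preferences.

Symmetric additively separable games always have Nash stable
partitions~\cite{BJ}, and finding one is PLS-complete~\cite{GS}, as is finding
a locally maximal cut~\cite{SY}. These results depend on comparing sums of
large numbers, which our players cannot do.

Aamand et al.~\cite{Aam} introduced max-IP stability and achieved it within a
factor of $3$ in polynomial time. Exact existence is Theorem~5 of~\cite{MV}.
De la Haye et al.~\cite{HLSW} study the maximum distance for players on a line,
where they give a potential function and compute equilibria efficiently. To our
knowledge, the complexity of exact stability for general distances was open.

The closest hardness result is that of Scheder and Tantow~\cite{ST}. They prove
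that local \textsc{Max-$4$-Sat} with lexicographic weights is PLS-complete, and
note that lexicographic \textsc{Max-$2$-Sat} and \textsc{Max-Cut} are easy. In
our setting every constraint involves only two players and merely asks them to
be apart.

Our proofs borrow several ideas. Letting an idle copy of a circuit load a better
solution is Krentel's technique~\cite{Kre}. Recording the objective value in
separate bits, interleaved by priority with the constraints that justify them,
is taken from~\cite{ST}. Gates that may be on only when their inputs allow it
come from constraint logic~\cite{HD}, and transmitting such conditions along
paths with colour lists comes from Bonsma and Cereceda~\cite{BC}. Our algorithm
uses the description of the fixed vertices of a $3$-colouring by Cereceda, van
den Heuvel and Johnson~\cite{CHJ}. The only external result that we use without
proof is the PLS-completeness of \textsc{Flip}~\cite{JPY}.

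\section{Preliminaries}

We first fix notation and then settle the easy entries of
Table~\ref{tab:results}.

\paragraph{Classes of hedonic games}
Let $N$ be a set of $n$ players. For a partition $\pi$ of $N$ into coalitions,
$\pi(i)$ is the coalition containing $i$. Each player $i$ has a weak order
$\succsim_i$ on $N$. He \emph{likes} $j$ if $j\succ_i i$, and $j$ is
\emph{unacceptable} to him if $i\succ_i j$. The best and worst members of a
coalition $S\ni i$ are taken from $S\setminus\{i\}$, and both are $i$ himself
if $S=\{i\}$.
\begin{itemize}
\item In a \emph{\W-hedonic game}, $i$ compares coalitions by their worst
members.
\item In a \emph{\B-hedonic game}, $i$ compares coalitions by their best members
and breaks ties in favour of the smaller coalition.
\item In a \emph{B-hedonic game}, $i$ ranks the coalitions containing an
unacceptable player last and compares the others by their best members.
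\end{itemize}

A game is \emph{symmetric} if it is given by \emph{distances}
$d(i,j)=d(j,i)\in\mathbb{Q}_{\ge0}\cup\{\infty\}$, for $i\ne j$, as follows.
Player $i$ likes the players at finite distance and ranks them by increasing
distance. Those at infinite distance are unacceptable to him, and their order
will be irrelevant. We do not assume the triangle inequality. A pair at
infinite distance is a \emph{conflict}, and the conflicts are the edges of the
\emph{conflict graph}. When we say that the conflict graph is $H$, we disregard
isolated vertices. If the finite distances are distinct, the rankings of
players can be taken to be \emph{strict}.

\paragraph{Stability concepts}
A \emph{Nash deviation} is a move of one player to another, possibly empty,
coalition that makes him strictly better off. A partition is \emph{Nash stable
(NS)} if it admits no Nash deviation. It is \emph{individually stable (IS)} if
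every Nash deviation makes some member of the receiving coalition worse off.

A \emph{$k$-colouring} is any map $c\colon N\to\{0,\dots,k-1\}$. It is
\emph{proper} on a graph if adjacent vertices get different colours. The cost
of colour $a$ for player $i$ is
\[
\cost_c(i,a)=\max\{d(i,j) : j\ne i,\ c(j)=a\},\qquad \max\emptyset=0 .
\]
The colouring is \emph{stable} if $\cost_c(i,c(i))\le\cost_c(i,a)$ for all $i$
and $a$. The problem \textsc{Stable $k$-Colouring} asks for a stable
$k$-colouring when all distances are finite.

\begin{observation}\label{obs:ns}
In a symmetric \W-hedonic game, a partition with $q$ coalitions is NS if and
only if it is stable as a $q$-colouring, it is proper on the conflict graph,
and each player who is alone has a conflict in every other coalition.
\end{observation}

Indeed, properness says that nobody gains by leaving to be alone. Given this, a
player who has company compares coalitions by cost. A player who is alone has
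cost $0$ in the colouring, and in the game he gains by joining any coalition in
which he has no conflict.

\begin{example}\label{ex:outsider}
Let $d(1,2)=1$, $d(2,3)=2$ and $d(1,3)=3$. The partition $\{\{1,2\},\{3\}\}$ is
a stable $2$-colouring and is IS in the \W-hedonic game. It is not NS, because
player $3$ would join the others.
\end{example}

Sort the $M$ pairs at finite distance by non-decreasing distance, breaking ties
arbitrarily. The position of a pair, between $1$ and $M$, is its \emph{rank}.
Replacing distances by ranks preserves every strict inequality between costs.
Hence ties can be removed from our reductions.

\begin{observation}\label{obs:ties}
If a colouring is stable, or a partition is NS in the \W-hedonic game, after the
finite distances have been replaced by ranks, then the same is true for the
original distances.
\end{observation}

\paragraph{Local search}
The class PLS consists of the problems of finding a local optimum when an
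initial solution, the objective value, and a better neighbour (if there is one)
can be computed in polynomial time. A reduction maps instances forward and
local optima back, both in polynomial time. In \textsc{Flip}, we are given a
Boolean circuit computing $V\colon\{0,1\}^r\to\{0,1\}^m$. We seek an $x$ such
that changing one bit of $x$ cannot increase $V(x)$ in the lexicographic order.
\textsc{Flip} is PLS-complete~\cite{JPY}.

The next proposition is the lexicographic potential argument
of~\cite{MV,HLSW}, with conflicts added.

\begin{proposition}\label{prop:pls}
Every symmetric \W-hedonic game has an NS partition, and finding one is in PLS.
\textsc{Stable $k$-Colouring} is also in PLS.
\end{proposition}
\begin{proof}
Consider the conflict-free partitions, starting from the partition into
singletons. Charge $2^{M+1}$ for each coalition, and charge $2^t$ if the pair of
rank $t$ lies within a coalition. A Nash deviation keeps the partition
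conflict-free and creates no new coalition. If the deviator was alone, a
coalition disappears and the total charge falls. Otherwise, one of the pairs he
breaks has higher rank than all the pairs he forms, and again the charge falls.
For colourings, use only the charges on pairs.\qed
\end{proof}

\begin{proposition}\label{prop:easy}
For symmetric preferences, an NS partition of a \B- or B-hedonic game and an IS
partition of a \W-hedonic game can be computed in polynomial time.
\end{proposition}
\begin{proof}
In a \B-hedonic game, leave alone the players who are in conflict with
everybody, and put all others together. The former prefer to be alone. Each of
the latter likes somebody and is with everybody he likes. So the partition is
NS.

In a B-hedonic game, start from singletons and scan the pairs by increasing
rank. Merge the coalitions of the two players whenever their union is
conflict-free. Suppose that in the final partition $\pi$ player $i$ gains by
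joining $T$. Then $T\cup\{i\}$ is conflict-free, and some $j\in T$ is closer to
$i$ than every member of $\pi(i)\setminus\{i\}$. When $ij$ was scanned, $i$ was
still alone, since his first merge must come from a pair containing him. At
that time the coalition of $j$ was a subset of $T$, so the two were merged, a
contradiction.

In a \W-hedonic game, repeatedly take a closest pair of remaining players, at
finite distance $\delta$. Extend it to a maximal set of remaining players with
all pairwise distances equal to $\delta$, and remove this set as a coalition.
The players left at the end are pairwise in conflict and become singletons. No
player gains by joining a later coalition, by the choice of $\delta$. By
maximality, a player who joins an earlier coalition makes one of its members
worse off.\qed
\end{proof}

\section{Stable colourings: three colours}

For a graph $F$, an \emph{$F$-sequence} is a sequence of proper $k$-colourings
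of $F$ in which consecutive colourings differ at one vertex. A vertex is
\emph{frozen} in $(F,c)$ if no $F$-sequence starting at $c$ changes its colour.
The following lemma is essentially from~\cite{CHJ}. We include its short proof.

\begin{lemma}\label{lem:frozen}
Let $k\le3$, let $c$ be a proper $k$-colouring of an $n$-vertex graph $F$, and
let $v$ be a vertex. In time $O(n^2)$ one can either establish that $v$ is
frozen or find an $F$-sequence from $c$, with at most $n$ steps, that changes
the colour of $v$.
\end{lemma}
\begin{proof}
For $k=1$ all vertices are frozen, and for $k=2$ exactly the non-isolated ones
are. Let $k=3$ and calculate modulo $3$. Orient each edge from $u$ to $w$ if
$c(w)=c(u)+1$. Let $R^+$ be the set of vertices reachable from $v$, and $R^-$
the set of vertices from which $v$ is reachable. Both contain $v$.

If $R^+$ contains no directed cycle, add $1$ to the colours of its vertices in
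reverse topological order. When $u$ is treated, all its out-neighbours have been
treated and none of its in-neighbours has. All its neighbours thus have colour
$c(u)+2$, and the step is proper. If $R^-$ contains no directed cycle, subtract
$1$ in the symmetric way.

Otherwise, take a cycle in $R^-$, a cycle in $R^+$, and a directed walk from the
first through $v$ to the second. Let $Z$ be the set of their vertices. Each
vertex of $Z$ has an in-neighbour and an out-neighbour in $Z$, and these carry
the two other colours. So no vertex of $Z$ can be the first in $Z$ to change,
and $v$ is frozen.\qed
\end{proof}

It is natural to separate pairs greedily, starting with the most distant.
Deciding whether the next pair can be separated together with the earlier ones
is a $3$-colourability problem. For stability, however, it is enough to search
among the colourings \emph{reachable} from the current one.

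\begin{theorem}\label{th:three}
Let $k\le3$. Given distances and a proper $k$-colouring of the conflict graph,
one can compute in time $O(n^4)$ a stable $k$-colouring that is proper on the
conflict graph.
\end{theorem}
\begin{proof}
We maintain a graph $F$ on $N$ and a proper colouring $c$ of $F$. Initially
these are the conflict graph and the given colouring. Scan the pairs $uv$ at
finite distance by decreasing rank.
\begin{enumerate}
\item If $c(u)\ne c(v)$, add $uv$ to $F$.
\item If $c(u)=c(v)$ and one of $u,v$ is not frozen in $(F,c)$, follow the
sequence from Lemma~\ref{lem:frozen} until one of $u,v$ first changes colour.
Then add $uv$ to $F$.
\item If $c(u)=c(v)$ and both are frozen, discard $uv$.
\end{enumerate}
There are $O(n^2)$ rounds, each taking time $O(n^2)$.

Let $c$ be the final colouring, and suppose that
$\cost_c(i,a)<\cost_c(i,c(i))$. Choose $j\neq i$ with $c(j)=c(i)$ and
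$d(i,j)=\cost_c(i,c(i))$. The pair $ij$ was discarded, say when the graph was
$F'$ and the colouring was $c'$. So $i$ is frozen in $(F',c')$.

Since $F$ only grows, the later recolourings form an $F'$-sequence from $c'$ to
$c$. Every edge of $F'$ has distance at least $d(i,j)>\cost_c(i,a)$, so no
$F'$-neighbour of $i$ has colour $a$ in $c$. We can therefore extend the
$F'$-sequence by recolouring $i$ with $a$. This contradicts the fact that $i$
is frozen.\qed
\end{proof}

\section{Stable colourings: four colours}

We now show that Theorem~\ref{th:three} does not extend to four colours, unless
every problem in PLS can be solved in polynomial time.

It is convenient to work with \emph{list instances}. Here each vertex $u$ must
take a colour from a non-empty list $L(u)\subseteq\{0,1,2,3\}$. There are
constraints with distinct positive integer weights. A \emph{unary} constraint
$(u,a)$, where $a\in L(u)$, is violated if $u$ has colour $a$. A \emph{binary}
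constraint $uv$ is violated if $u$ and $v$ have the same colour. The cost of $u$
is the largest weight of a violated constraint involving $u$, or $0$ if there
is none. A colouring is stable if no vertex can lower its cost by taking
another colour from its list.

\begin{lemma}\label{lem:lists}
For each fixed $k\ge4$, finding a stable colouring of a list instance reduces to
\textsc{Stable $k$-Colouring}.
\end{lemma}
\begin{proof}
Let $w$ be the largest weight. Add vertices $z_0,\dots,z_{k-1}$ at pairwise
distance $w+2$, and put $d(u,z_a)=w+1$ if $a\notin L(u)$. Let $d(u,z_a)$ be the
weight of $(u,a)$ and $d(u,v)$ the weight of $uv$ whenever these constraints
exist. All other distances are $0$.

In a stable $k$-colouring the $z_a$ have distinct colours. Otherwise one of them
has cost $w+2$ and gains by taking a colour that none of them uses. Rename the
colours so that $z_a$ has colour $a$. For an original vertex $u$, a colour
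outside $L(u)$ costs $w+1$ and a colour in $L(u)$ costs at most $w$. So all
lists are respected, and the costs of listed colours are those of the list
instance.\qed
\end{proof}

\paragraph{Gates}
Our list instance is built one vertex at a time. A \emph{gate} $g$ is a vertex
whose list consists of a \emph{rest colour} $\rho(g)$ and one or two
\emph{active colours}. For each active colour $a$ it has a non-empty set
$I(g,a)$ of earlier vertices, called \emph{inputs}, such that
\begin{equation}\label{eq:input}
L(u)\cap L(g)=\{a\}\qquad\text{for all }u\in I(g,a).
\end{equation}
Given a colouring, $g$ is \emph{off} if it has its rest colour and \emph{on}
otherwise. An active colour $a$ is \emph{free} if no vertex of $I(g,a)$ has
colour $a$. The gate is \emph{sound} if it is off or its colour is free. It is
\emph{complete} if it is on or none of its active colours is free. A gate with
rest colour $a$ and a single active colour $b$ has \emph{type} $(a,b)$.

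\begin{lemma}\label{lem:circuit}
Let $u_1,\dots,u_s$, with $s\ge1$, be vertices with two-element lists, each
encoding a bit. Let $f$ be a Boolean function of these bits, given by a circuit.
In polynomial time one can append a sequence $\Gamma$ of gates, the last of
which has any prescribed type, such that:
\begin{enumerate}
\item[(a)] all inputs of gates in $\Gamma$ lie in
$\Gamma\cup\{u_1,\dots,u_s\}$, and if $g\in\Gamma$ is an input of $h\in\Gamma$,
then $L(g)\cap L(h)=\{\rho(g)\}$;
\item[(b)] if all gates in $\Gamma$ are sound and the last is on, then $f=1$;
\item[(c)] if all gates in $\Gamma$ are complete and $f=1$, then the last is on.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{signal of type} $(a,b)$ is a statement ``$u$ does not have colour $a$'',
where $L(u)=\{a,b\}$. Each input bit and its negation are signals. So is the
statement that a gate of type $(a,b)$ is on. Rewrite the circuit, with linear
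overhead, as a circuit of binary conjunctions and disjunctions of the input bits
and their negations. Constants can be written as $u_1\wedge\neg u_1$ and
$u_1\vee\neg u_1$. We use three operations.

\emph{Copying.} Given a signal of type $(a,b)$ on $u$ and a colour
$e\notin\{a,b\}$, add a gate of type $(e,a)$ with input $u$. Starting from type
$01$, successive copies reach the types
\[
20,\,30;\qquad 12,\,32,\,13,\,23;\qquad 01,\,31,\,03,\,21,\,02;\qquad 10 .
\]
These are all twelve types. By symmetry, any signal can be converted to any type
by one to four new gates.

\emph{Conjunction.} Convert both signals to type $(0,1)$, and make the resulting
gates the inputs of a gate of type $(2,0)$.

\emph{Disjunction.} Convert the signals to types $(0,3)$ and $(1,3)$. Add a gate
$g$ with rest colour $2$ and active colours $0$ and $1$, whose respective inputs
are the two resulting gates. Then add a gate of type $(3,2)$ with input $g$.

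Build the circuit with these operations and convert its output to the prescribed
type. Conditions \eqref{eq:input} and (a) hold in each operation. Each gate has
a free colour exactly when the copy, conjunction or disjunction it represents is
true of its inputs. Since these operations are monotone, (b) and (c) follow by
induction along $\Gamma$.\qed
\end{proof}

\begin{theorem}\label{th:four}
For every fixed $k\ge4$, \textsc{Stable $k$-Colouring} is PLS-complete, even if
all distances are distinct.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:pls}, Observation~\ref{obs:ties} and
Lemma~\ref{lem:lists}, it suffices to reduce \textsc{Flip} to list instances.
Let $V=(V_1,\dots,V_m)$ be given, with $V_1$ most significant. Let $S(x)$ be the
first string with largest value among the $r$ neighbours of $x$. The map $S$ has
a circuit of polynomial size, and we seek an $x$ with $V(S(x))\le V(x)$.

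The idea is to have a flag and a register for each bit of the objective value. A
flag may be on only while its register holds a witness for that bit and for the
earlier flags that are on. The register of a flag that is off is made to try the
best neighbour of the last witness. Each gate will be declared \emph{eager} or
\emph{lazy}. An eager gate switches on whenever it can. A lazy gate does so only
when pushed, which allows it to release a register that has to change.

\medskip\noindent\emph{Stages.}
For $j=1,\dots,m$, in this order, create the following vertices.
\begin{itemize}
\item A \emph{register} $x^j=(x^j_1,\dots,x^j_r)$ of vertices with list
$\{0,1\}$. These are not gates. We identify them with their colours.
\item A sequence $\Lambda_j$ of lazy gates, given by Lemma~\ref{lem:circuit} with
final type $(0,1)$, for the function
\[
\varphi_j(x^j)=V_j(x^j)\wedge\bigwedge_{i<j}\bigl(\neg v_i\vee V_i(x^j)\bigr)
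\]
of the register and the earlier flags $v_1,\dots,v_{j-1}$.
\item The \emph{flag} $v_j$, an eager gate of type $(2,0)$ whose input is the
last gate of $\Lambda_j$. We write $v_j=1$ if it is on and $v_j=0$ otherwise.
\end{itemize}
Given a colouring, let $x^*=x^\ell$ for the largest $\ell$ with $v_\ell=1$, and
let $x^*=0^r$ if all flags are off. Put $y=S(x^*)$.

\medskip\noindent\emph{Probes and drivers.}
All remaining vertices are eager gates. Let $\psi$ be a function of existing
flags and probes, given by a circuit.

A \emph{probe} for ``$x^j_t=b$ and $\psi$'' is built as follows. Apply
Lemma~\ref{lem:circuit} to $\psi$ with final type $(1-b,3)$. The probe is a new
gate of type $(2,1-b)$ whose inputs are the last gate so obtained and $x^j_t$.

To \emph{drive $u$ from colour $a\in L(u)$ when $\psi$ holds}, choose a colour
$b\in\{0,1,2,3\}\setminus L(u)$. This is possible because lists have at most
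three colours. Apply Lemma~\ref{lem:circuit} to $\psi$ with final type $(b,a)$,
and call the last gate $p$ a \emph{driver}. Add the binary constraint $pu$,
called a \emph{control constraint}.

We add the following, in this order, for all $j\le m$, $t\le r$ and
$b\in\{0,1\}$.
\begin{enumerate}
\item A probe for ``$x^j_t=1$ and $v_j=1$''. A circuit of polynomial size computes
$x^*$, and hence $y$, from these probes and the flags.
\item A probe for ``$x^j_t=b$ and $y_t=b$'', with $y$ computed as in item~1. The
condition $x^j=y$ says that, for every $t$, one of the two probes for $x^j_t$ in
this item is on.
\item A driver that drives $x^j_t$ from colour $b$ when $y_t\ne b$.
\item For every $g\in\Lambda_j$, a driver that drives $g$ from $\rho(g)$ when
$x^j=y$, with this condition computed as in item~2.
\end{enumerate}

\noindent\emph{Constraints.}
In order of decreasing weight, the constraints are:
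\begin{enumerate}
\item[(A)] for each gate $g$, in order of creation, first its \emph{input
constraints} $gu$, one for each input $u$, and then, if $g$ is eager, the unary
constraint $(g,\rho(g))$;
\item[(B)] the control constraints;
\item[(C)] the unary constraints $(g,a)$ for each lazy gate $g$ and each of its
active colours~$a$.
\end{enumerate}
Orders left unspecified are arbitrary. The construction takes polynomial time.
It has three properties that we use repeatedly.
\begin{enumerate}
\item[(i)] A gate that is off or has a free colour violates none of its own input
constraints. This follows from \eqref{eq:input}.
\item[(ii)] A gate $g\in\Lambda_j$ occurs only in its own input constraints, its
constraints in (C), one control constraint, and input constraints of later gates
$h\in\Lambda_j\cup\{v_j\}$. For each such $h$ we have
$L(g)\cap L(h)=\{\rho(g)\}$.
\item[(iii)] A register vertex $x^j_t$ occurs only in two control constraints and
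in input constraints of its three probes and of gates in $\Lambda_j$.
\end{enumerate}
Fix a stable colouring. We show in four steps that $x^*$ solves \textsc{Flip}.

\medskip\noindent\emph{Step 1: every gate is sound, and every eager gate is
complete.}
The input constraints of a gate $g$ outweigh all other constraints involving $g$.
An unsound gate violates one of them, so by (i) it gains by switching off. For an
eager gate, the next heaviest constraint is $(g,\rho(g))$. An incomplete eager
gate violates this constraint, so by (i) it gains by taking a free colour.

By Lemma~\ref{lem:circuit} and induction on the order of creation, every probe and
every driver is therefore on exactly when its stated condition holds. In
particular, a driver for $u$, $a$ and $\psi$ has colour $a$ if $\psi$ holds, and
a colour outside $L(u)$ otherwise. Lemma~\ref{lem:circuit}(b) and the soundness of
$v_j$ also give
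\begin{equation}\label{eq:on}
v_j=1\quad\Longrightarrow\quad\varphi_j(x^j)=1 .
\end{equation}

\noindent\emph{Step 2: if $v_j=0$, then $x^j=y$.}
Suppose that $v_j=0$ and $x^j\ne y$. If some gate of $\Lambda_j$ is on, let $g$ be
the last one. It has positive cost because of (C). Its driver is off, and so are
all later gates in $\Lambda_j\cup\{v_j\}$. By (i) and (ii), switching $g$ off
would give it cost $0$. Hence all gates of $\Lambda_j$ are off.

Choose $t$ with $x^j_t\ne y_t$. The probe for $x^j_t$ in item~1 is off because
$v_j=0$, and the two in item~2 are off because $x^j_t\ne y_t$. The vertex $x^j_t$
is driven from its present colour, so its cost is positive. It is not driven from
colour $y_t$. By (i) and (iii), taking that colour would give it cost $0$, a
contradiction.

\medskip\noindent\emph{Step 3: if $v_j=0$, then $\varphi_j(y)=0$.}
By Step~2 we have $x^j=y$, so every gate of $\Lambda_j$ is driven from its rest
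colour. An incomplete gate $g\in\Lambda_j$ would thus violate a constraint in (B).
By (i) and (ii), after taking a free colour it would violate only a constraint in
(C). Hence all gates of $\Lambda_j$ are complete. If $\varphi_j(y)=1$, the last of
them would be on by Lemma~\ref{lem:circuit}(c). The eager gate $v_j$ would then be
on as well.

\medskip\noindent\emph{Step 4: $V(y)\le v\le V(x^*)$, where $v=(v_1,\dots,v_m)$.}
The second inequality is trivial if all flags are off. Otherwise, apply
\eqref{eq:on} to the last flag that is on. It shows that $V_i(x^*)=1$ whenever
$v_i=1$, which gives the inequality.

Suppose that $V(y)>v$, and let $j$ be the first position where they differ. Then
$v_j=0$, $V_j(y)=1$, and $V_i(y)=v_i$ for all $i<j$. Thus $\varphi_j(y)=1$,
contrary to Step~3.

Since $y=S(x^*)$, the string $x^*$ is a local optimum of $V$, and it can be read
off the colouring.\qed
\end{proof}

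Theorems~\ref{th:three} and~\ref{th:four} settle two related problems. A
\emph{max-IP stable $k$-clustering} of a metric space with $n\ge k$ points is, in
our terms, a stable $k$-colouring that uses every colour~\cite{Aam,MV}. In
\emph{lexicographic local} \textsc{Max-$k$-Cut}, the edge weights of a graph are
distinct powers of two. One seeks a $k$-colouring in which recolouring a single
vertex cannot increase the total weight of the bichromatic edges.

\begin{corollary}\label{cor:cluster}
Max-IP stable $k$-clustering and lexicographic local \textsc{Max-$k$-Cut} are
solvable in polynomial time for $k\le3$ and PLS-complete for every fixed $k\ge4$.
For clustering, hardness holds for $n$ integer points in $n$-dimensional Euclidean
space.
\end{corollary}
\begin{proof}
For cuts, use the weights as distances and give non-edges distance $0$. A move
improves the cut exactly when the heaviest edge that becomes bichromatic outweighs
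every edge that becomes monochromatic. So the local optima are the stable
colourings. Conversely, distinct distances can be replaced by the weights
$2^{\mathrm{rank}}$.

For clustering, distances are positive and $n\ge k$, so every stable colouring
uses all colours. Indeed, a point that shares its colour would gain by taking an
unused one. It remains to realize ranks $d(i,j)\in\{1,\dots,M\}$ by Euclidean
distances in the same order, which is done by the standard perturbation of a
regular simplex. Let $e_1,\dots,e_n$ be the unit vectors, and put $C=nM^2$ and
$p_i=Ce_i-\sum_{l<i}d(i,l)e_l$. Then
\[
\|p_i-p_j\|^2=C^2+(C+d(i,j))^2+\eta_{ij},\qquad 0\le\eta_{ij}\le nM^2 .
\]
Raising $d(i,j)$ by $1$ raises the second term by more than $2C$, so the order is
preserved.\qed
\end{proof}

\section{Symmetric \W-hedonic games: Nash stability}

In a hedonic game the number of coalitions is not prescribed. An algorithm may
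choose it, and the smallest possible number is a good choice.

\begin{theorem}\label{th:ns-easy}
Given a symmetric \W-hedonic game and a proper $3$-colouring of its conflict graph
$H$, an NS partition can be computed in time $O(n^4)$.
\end{theorem}
\begin{proof}
By testing whether $H$ is edgeless or bipartite, we obtain a proper colouring with
$k=\chi(H)\le3$ colours. Theorem~\ref{th:three} gives a stable $k$-colouring that
is proper on $H$. It uses all $k$ colours, and any two colour classes are joined by
a conflict, since otherwise $\chi(H)<k$. By Observation~\ref{obs:ns}, its classes
form an NS partition.\qed
\end{proof}

For a lower bound, this freedom is an obstacle. Conflicts can force at least four
coalitions, but an NS partition with more coalitions need not reveal a stable
$4$-colouring. We deal with this in two ways. A player like player~$3$ in
Example~\ref{ex:outsider} rules out partitions with very many coalitions. For each
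remaining number of coalitions, a separate copy of the hard instance is confined to
exactly four of them.

\begin{theorem}\label{th:main}
Fix a graph $H$. Computing an NS partition of a symmetric \W-hedonic game with
conflict graph $H$ takes polynomial time if $\chi(H)\le3$. If $\chi(H)\ge4$, the
problem is PLS-complete, even for strict preferences.
\end{theorem}
\begin{proof}
If $\chi(H)\le3$, colour the constantly many players who are in conflicts by
exhaustive search and apply Theorem~\ref{th:ns-easy}.

Let $\chi(H)\ge4$. Membership in PLS is Proposition~\ref{prop:pls}, and by
Observation~\ref{obs:ties} we may use ties. We reduce from \textsc{Stable
$4$-Colouring} on a set $U$ with distances in $\{1,\dots,D\}$. Let $X$ be the vertex
set of $H$, and put $K=|U|+|X|+1$. The players are the members of $X$, the members
of disjoint copies $U_4,\dots,U_K$ of $U$, and \emph{blockers} $t_5,\dots,t_K$. The
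conflicts are the edges of $H$. Within each copy the distances are those of $U$.
Furthermore,
\begin{align*}
d(t_i,t_j)&=D+2+K-j &&\text{for } 5\le i<j\le K,\\
d(t_j,u)&=D+1 &&\text{for } u\in U_p \text{ and } 5\le j\le p\le K,\\
d(t_5,u)&=1/2 &&\text{for } u\in U_4\cup X .
\end{align*}
All other distances are $0$.

Let $\pi$ be an NS partition with $q$ coalitions. By Observation~\ref{obs:ns}, it is
a stable $q$-colouring that is proper on $H$. In particular, $q\ge4$.

We first show that $q\le K$. Suppose that $q>K$. Then some coalition $T$ avoids the
$K$ players in $U_4\cup X\cup\{t_5\}$, and some coalition $T'$ contains no blocker.
No other player can share the coalition of $t_5$:
\begin{itemize}
\item A member of $U_4\cup X$ would have cost at least $1/2$ there, and $0$ in $T$.
\item A member of $U_p$ with $p\ge5$ would have cost $D+1$ there, and at most $D$ in
$T'$.
\item Another blocker would have cost at least $D+2$ there, and at most $D+1$ in $T'$.
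\end{itemize}
So $t_5$ is alone. As he has no conflicts, he gains by joining any other coalition,
a contradiction. Hence $4\le q\le K$.

Next, the blockers $t_5,\dots,t_q$ lie in distinct coalitions. Suppose that $t_i$ and
$t_j$ are together, where $i<j\le q$. Then $t_j$ has cost at least $D+2+K-j$. Some
coalition contains none of $t_5,\dots,t_j$, and there his cost would be at most
$D+1+K-j$. This contradicts stability.

Exactly four coalitions therefore contain none of $t_5,\dots,t_q$. Call them
\emph{open}. For a member of $U_q$, each open coalition costs at most $D$ and each
other coalition costs $D+1$. So all of $U_q$ lies in open coalitions, and these
define a $4$-colouring $c$ of $U$.

For $u\in U_q$, the cost of an open coalition equals the cost of the corresponding
colour under $c$, except that for $q=4$ a cost of $0$ may be raised to $1/2$. Since
the distances in $U$ are integers, this preserves every strict inequality between
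costs. An improving recolouring in $c$ would thus contradict the stability of $\pi$.
Hence $c$ is stable, and hardness follows from Theorem~\ref{th:four}.\qed
\end{proof}

\begin{corollary}\label{cor:six}
In symmetric \W-hedonic games with at most five conflicts, an NS partition can be
computed in polynomial time. With six conflicts the problem is PLS-complete, even
for strict preferences.
\end{corollary}
\begin{proof}
In a proper colouring with the fewest colours, any two classes are joined by an edge.
So a graph with at most five edges is $3$-colourable, and a colouring can be found by
exhaustive search. Theorem~\ref{th:ns-easy} then applies. For hardness, take $H=K_4$
in Theorem~\ref{th:main}.\qed
\end{proof}

\section{Conclusions}

Symmetry guarantees Nash stable partitions in hedonic games based on the best or the
worst player. In the games based on the best player it also makes them easy to find.
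In symmetric \W-hedonic games, the tractable case without unacceptability extends to
every fixed $3$-colourable conflict graph. It extends to no other fixed conflict
graph, unless all of PLS can be solved in polynomial time. Unacceptability plays a
small role in the hard instances: it only forces four coalitions to exist. The
computation is carried out by players who all like one another.

Several questions remain. Our reduction controls the stable partitions but not the
paths leading to them, so it does not bound the length of the shortest sequence of
deviations from a given partition. Our Euclidean instances have high dimension, and
we do not know the complexity in the plane. Finally, Theorem~\ref{th:ns-easy} needs a
$3$-colouring of the conflict graph. We do not know whether the mere promise that one
exists is enough when this graph is part of the input.

\end{document}
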